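# Which limits of control make policy gradients noisy?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ziemann, Tsiamis, Sandberg and Matni related the error of policy gradient estimates in linear quadratic control to the matrix $\Phi=P(A+BK)\Gamma$. For scalar and over-actuated systems they concluded that ill-conditioning makes gradients noisy. We ask how far this extends to general state feedback systems with positive definite weights and nondegenerate Gaussian noise, when the learner may run any adaptive experiment of input energy $\mathcal E$. Near any system with an uncontrollable eigenvalue strictly outside the unit circle, the asymptotic noise level at the optimal controller diverges. For every system and stabilizing controller, the minimax error over a ball of radius $\varepsilon\in[\mathcal E^{-1/2},1]$ is at least $\varepsilon\|\Phi\|/\sqrt{\mathcal E}$, up to factors polynomial in the dimension and in the norms of the system, controller and weights. The factor $\varepsilon$ is sharp: we give stable, controllable three-state systems whose optimal closed loops approach marginal stability while their noise level stays bounded. Finally, the worst-case noise level grows as the optimal cost to the power $5/2$, up to factors polynomial in the dimension, $\|B\|$ and the input power.

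## 1 Introduction

Policy gradient methods improve a controller using gradients estimated from data, so their performance depends on how accurate such estimates can be. For the linear quadratic regulator (LQR), Ziemann et al. [1] proved a lower bound that applies to every estimator. Its leading factor diverges as the optimal closed loop approaches marginal stability. They interpreted this as showing that ill-conditioned systems must have noisy gradients.

Their bound has a second factor, which measures how well the data distinguish two nearby systems. This factor also depends on conditioning, because a slow mode can be driven to large amplitude with little input. In [1] it is evaluated for scalar systems and for systems with an input direction that the optimal controller does not use. Here we study the competition between the two factors for general systems. The outcome depends on how controllability is lost.

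**Problem Formulation** We use the model of [1]. An unknown stabilizable system $S=(A,B)$ evolves as
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,$$
where $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$ and the $w_t$ are i.i.d. $N(0,I)$. Let $J(K;S)$ be the long-run average of $\mathbf E[x_t^\top Qx_t+u_t^\top u_t]$ under $u_t=Kx_t$, where $Q\succeq I$. Any problem with positive definite weights and noise covariance takes this form after scaling the cost and changing coordinates. The optimal controller and cost are $K_\star$ and $J_\star$.

The learner runs $N$ experiments of length $T$. Inputs may depend on all earlier data and on auxiliary randomness, subject to
$$\sum_{n=1}^N\sum_{t=0}^{T-1}\mathbf E\|u_{t,n}\|^2\le\beta NT.\tag{1}$$
Write $\|\cdot\|$ for the operator norm and $d_\infty(S,S')=\max(\|A-A'\|,\|B-B'\|)$. The local minimax complexity is
$$\mathfrak M(\varepsilon;S,K)=\inf\ \sup_{d_\infty(S,S')\le\varepsilon}\mathbf E_{S'}\big\|\nabla_KJ(K;S')-\widehat{\nabla J}\big\|.$$
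The infimum runs over all estimators and all experiments that satisfy (1) throughout the ball. We set $\mathfrak M=\infty$ if $K$ fails to stabilize some system in the ball, and we omit the argument $K$ when $K=K_\star(S)$. For fixed $\beta$, the *noise level* of $S$ is
$$\nu(S)=\lim_{\varepsilon\to0}\ \limsup_{N,T\to\infty}\sqrt{\beta NT}\,\mathfrak M(\varepsilon;S).$$

### 1.1 Related Work

Fazel et al. [2] proved convergence of policy gradient methods for LQR, and the variance of particular estimators is studied in [3, 4, 5]. The closest work is [1]. Let $P$ and $\Gamma$ be the cost matrix and stationary covariance under $K$, and put $\Phi=P(A+BK)\Gamma$. Theorem 1 of [1] bounds the error at $K_\star$ from below by
$$\|\Delta^\top\Phi\|\Big(1-\sqrt{d_{\mathsf{KL}}/2}\Big),\tag{2}$$
where $d_{\mathsf{KL}}$ is the divergence between data from $S$ and from $(A-\Delta K_\star,B+\Delta)$. This perturbation comes from [6, 7]. If $\Delta K_\star=0$, the budget (1) controls the divergence. Otherwise the divergence involves the energy of the state. The scalar calculation in [1] bounds that energy by its closed-loop value, which (1) does not enforce.

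Wagenmaker et al. [8] characterize the excess cost of learning to control a stable system through a Hessian and an inverse Fisher information. Lee et al. [9, 10] prove related lower bounds for LQR and LQG and show that they diverge on specific fragile families. Further hard families appear in [11, 12]. These results do not decide whether every ill-conditioned family has noisy gradients. The observation that less stable systems can be easier to identify appears in [13, 14].

### 1.2 Contribution

All results concern state feedback, and the lower bounds allow every adaptive experiment satisfying (1).

- **Strictly unstable modes always cause noise.** If $S_0$ has an uncontrollable eigenvalue of modulus greater than one, then $\nu(S)\ge c(S_0)/(\|B\|\,d_\infty(S,S_0))$ for all stabilizable $S$ near $S_0$ (Theorem 1 and Corollary 1).
- **The matrix $\Phi$ gives a lower bound for every system, with a loss of $\varepsilon$.** For $(\beta NT)^{-1/2}\le\varepsilon\le1$ and every stabilizing $K$, the complexity is at least $\varepsilon\|\Phi\|/\sqrt{\beta NT}$, up to explicit factors in $d_x,\|A\|,\|B\|,\|K\|,\|Q\|$ (Theorem 2).
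- **This loss is necessary.** A three-state family has $\|\Phi\|\asymp J_\star^2\to\infty$ and bounded $\nu$ (Theorem 3). So approaching marginal stability does not by itself make gradients noisy. This does not contradict (2), but it limits its interpretation.
- **The worst-case exponent is $5/2$.** We have $\nu\le \mathrm{poly}(d_x,d_u,\|B\|,\beta)\,J_\star^{5/2}$, and bounded stable systems of dimension $O(\log J_\star)$ attain this exponent (Theorem 4). By comparison, $\|\Phi\|\le J_\star^2$ at $K_\star$.

### 1.3 Preliminaries

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants. We write $d=d_x+d_u$ and $\Theta=[A\ \ B]$, and $\chi_M$ is the characteristic polynomial of $M$. The three lemmas below are versions of known facts and are proved in the appendix.

**Policy Gradients** For a stabilizing $K$, define
$$L=A+BK,\qquad P=Q+K^\top K+L^\top PL,\qquad \Gamma=I+L\Gamma L^\top,$$
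$$\Phi=PL\Gamma,\qquad \Psi=I+B^\top PB,\qquad E=K+B^\top PL.$$
Then $P,\Gamma\succeq I$ and $J=\operatorname{tr}P\ge\operatorname{tr}\Gamma$. Since $L^\top PL\preceq P$, we have $\|\Phi\|\le\|P\|\|\Gamma\|\le J^2$. By [2, Lemma 1],
$$g\triangleq\tfrac12\nabla_KJ(K;S)=E\Gamma=K\Gamma+B^\top\Phi,\tag{3}$$
and $E=0$ at $K_\star$.

The response of $(x_t,u_t)$ to an impulse added to the input is
$$H_0=\begin{bmatrix}0\\I\end{bmatrix},\qquad H_t=\begin{bmatrix}I\\K\end{bmatrix}L^{t-1}B\quad(t\ge1).$$
Put $H(z)=\sum_tH_tz^t$ and $W=\operatorname{diag}(Q,I)$. The next lemma contains the discrete-time form of Kalman's return difference identity [15].

**Lemma 1.** *For every stabilizing $K$,*
$$E=\sum_{t\ge0}H_t^\top W\begin{bmatrix}I\\K\end{bmatrix}L^t.\tag{4}$$
*If $K=K_\star$, then*
$$H(z)^*WH(z)=\Psi\quad(|z|=1),\qquad \sum_{t\ge0}L^tBB^\top(L^t)^\top\preceq\|\Psi\|P^{-1}.\tag{5}$$
*If also $d_u=1$ and $Q=I$, the last entry of $H(1/z)$ is $\chi_A(z)/\chi_L(z)$, and*
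$$\Psi|\chi_L(z)|^2=|\chi_A(z)|^2\big(1+\|(zI-A)^{-1}B\|^2\big)\quad(|z|=1).\tag{6}$$

**Estimation** Our lower bounds only compare systems that have the same state matrix. Large states do not help to distinguish such systems.

**Lemma 2.** *Suppose $(A',B')$ and $(A',B'+\Delta)$ lie in the $\varepsilon$-ball around $S$, and $\|\Delta\|\le(\beta NT)^{-1/2}$. If $\mathfrak M(\varepsilon;S,K)<\infty$, then*
$$\|g(A',B'+\Delta)-g(A',B')\|\le2\,\mathfrak M(\varepsilon;S,K).$$
*In particular, for $K=K_\star(S)$ and $\|\Delta\|=1$,*
$$\nu(S)\ge\tfrac12\big\|\partial_\theta\, g(A,B+\theta\Delta)|_{\theta=0}\big\|.\tag{7}$$

For upper bounds we use least squares with many trajectories, in the spirit of Tu et al. [16].

**Lemma 3.** *Let the input sequences be centered Gaussian, independent of the process noise, and i.i.d. across experiments. Put $\phi_t=(x_t,u_t)$ and suppose $\Lambda=T^{-1}\sum_{t<T}\mathbf E\phi_t\phi_t^\top\succ0$. There is $N_0(d)$ such that, for $N\ge N_0(d)$, the least squares estimate satisfies*
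$$\mathbf E\|(\widehat\Theta-\Theta)\Lambda^{1/2}\|_F\le 3d/\sqrt{NT}.$$

## 2 Lower Bounds for General Systems

Changing $B$ alone generally moves the closed loop. The gradient then changes through several terms, and these may cancel. We give two ways to limit the cancellation.

### 2.1 Strictly Unstable Modes

We first perturb the actuator gain, as in Doyle's example [17]. Fix $K=K_\star(S)$ and replace $B$ by $(1+\theta)B$. A dot denotes the derivative at $\theta=0$. On an expanding subspace of $A$, the resulting terms have the same sign.

**Lemma 4.** *If $\varrho>1$, $X\succeq0$ and $AXA^\top\succeq\varrho^2X$, then*
$$\operatorname{tr}(XK^\top\dot E)\ge\frac{\varrho-1}{\varrho+1}\operatorname{tr}(XK^\top\Psi K).$$

*Proof of Lemma 4.* Substituting $A=L-BK$ shows that, for any system stabilized by $K$,
$$A^\top PA-P+Q=K^\top\Psi K-K^\top E-E^\top K.\tag{8}$$
Let $P_u=K^\top K+L^\top P_uL$, so that $0\preceq P_u\preceq P$. At $\theta=0$ we have $B^\top PL=-K$ and $\dot L=BK$. Hence $\dot P=L^\top\dot PL-2K^\top K$. It follows that $\dot P=-2P_u$ and $\dot\Psi=2B^\top(P-P_u)B$.

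Define $a,p,l\ge0$ by
$$a^2=\operatorname{tr}(P_uAXA^\top),\qquad p^2=\operatorname{tr}(P_uX),\qquad l^2=\operatorname{tr}(P_uLXL^\top).$$
Differentiating (8) and taking the trace against $X$ gives
$$\operatorname{tr}(XK^\top\dot E)=\operatorname{tr}\big(XK^\top B^\top(P-P_u)BK\big)+a^2-p^2.\tag{9}$$
We have $a\ge\varrho p$ and $p^2=\operatorname{tr}(KXK^\top)+l^2$. Since $BK=L-A$, the triangle inequality yields
$$\operatorname{tr}\big(XK^\top(I+B^\top P_uB)K\big)\le p^2-l^2+(a+l)^2\le(a+p)^2\le\frac{\varrho+1}{\varrho-1}(a^2-p^2).$$
Insert this in (9), whose first term on the right is nonnegative. ∎

**Theorem 1.** *Let $S$ be stabilizable. If $\varrho>1$, $X\succeq0$, $\operatorname{tr}X=1$ and $AXA^\top\succeq\varrho^2X$, then, with $P$ evaluated at $K_\star$,*
$$\nu(S)\ge\frac{(\varrho-1)^{3/2}}{2(\varrho+1)^{1/2}}\cdot\frac{\sqrt{\operatorname{tr}(PX)}}{\|B\|}.$$

Thus any expanding direction that is expensive to regulate forces noise, whatever the remaining dynamics are.

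*Proof of Theorem 1.* By (8) with $E=0$,
$$\operatorname{tr}(XK^\top\Psi K)\ge(\varrho^2-1)\operatorname{tr}(PX)>0.$$
Cauchy–Schwarz and $\Psi\succeq I$ give $\operatorname{tr}(XK^\top\dot E)\le\|\dot E\|\sqrt{\operatorname{tr}(XK^\top\Psi K)}$. Lemma 4 therefore implies
$$\|\dot E\|\ge\frac{\varrho-1}{\varrho+1}\sqrt{(\varrho^2-1)\operatorname{tr}(PX)}.$$
Finally, $\dot g=\dot E\Gamma$ and $\Gamma\succeq I$. Apply (7) with $\Delta=B/\|B\|$. ∎

**Corollary 1.** *Suppose $S_0=(A_0,B_0)$ has an uncontrollable eigenvalue $\lambda$ with $|\lambda|>1$. There is $c=c(S_0)>0$ such that every stabilizable $S$ with $\delta=d_\infty(S,S_0)\le c$ satisfies*
$$\nu(S)\ge\frac{c}{\|B\|\,\delta}.$$

*Proof of Corollary 1.* Take a unit vector $\ell$ with $\ell^*A_0=\lambda\ell^*$ and $\ell^*B_0=0$. Along a noise-free optimal trajectory of $S$ started at any $x_0$,
$$\ell^*x_{t+1}=\lambda\ell^*x_t+r_t,\qquad \sum_t|r_t|^2\le2\delta^2x_0^\top Px_0.$$
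Since $x_t\to0$, we have $\ell^*x_0=-\sum_t\lambda^{-t-1}r_t$. By Cauchy–Schwarz,
$$x_0^\top Px_0\ge\frac{|\lambda|^2-1}{2\delta^2}|\ell^*x_0|^2.\tag{10}$$

Choose $\varrho\in(1,|\lambda|)$ that is not the modulus of an eigenvalue of $A_0$. Let $\Pi$ be the spectral projector of $A$ for $|z|>\varrho$. Let $F$ invert $A$ on the range of $\Pi$ and vanish on its kernel. The matrix
$$\tilde X=\sum_{t\ge0}\varrho^{2t}F^t\Pi\Pi^\top(F^t)^\top$$
depends continuously on $A$ near $A_0$. It satisfies $A\tilde XA^\top\succeq\varrho^2\tilde X$ and $\tilde X\succeq\Pi\Pi^\top$. Moreover, $\ell^*\Pi\to\ell^*$ as $\delta\to0$. Applying (10) to the columns of $\Pi$ shows that $\delta^2\operatorname{tr}(P\tilde X)$ is bounded away from zero. Now use Theorem 1 with $X=\tilde X/\operatorname{tr}\tilde X$. ∎

**Scalar Systems** For fixed $|a|>1$ and $b\to0$, Corollary 1 gives a noise level of order at least $b^{-2}$. This is the rate stated in [1], now without a restriction on the state energy. Theorem 4 below gives a matching upper bound for fixed $a$, $Q$ and $\beta$.

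### 2.2 Arbitrary Systems and Controllers

**Constructing Hard Instances** Without an expanding direction, the cancellation can really occur. We therefore use four systems. The perturbation of [1, 6, 7] moves the base point while preserving the closed loop, and at each base point we change only $B$.

Fix a stabilizing $K$ and $0<\varepsilon\le1$, and suppose $\mathfrak M=\mathfrak M(\varepsilon;S,K)<\infty$. Put
$$k=\max(1,\|K\|),\quad m=1+\|A\|+\|B\|,\quad r=\min\{\varepsilon/2,(\beta NT)^{-1/2}\},\quad \eta=4k\mathfrak M/\varepsilon.$$
In this subsection a prime refers to the system $(A,B+\Delta)$. We write $\delta\Phi=\Phi'-\Phi$, and similarly for other quantities.

**Lemma 5.** *If $\|\Delta\|\le r$, then $\|\delta g\|\le\eta/k$ and $\|\delta\Phi\|\le\eta$.*

*Proof of Lemma 5.* For $\|U\|\le\varepsilon/(2k)$, the systems
$$(A-UK,\ B+U)\qquad\text{and}\qquad(A-UK,\ B+U+\Delta)$$
lie in the ball and have closed loops $L$ and $L'$. By (3), their values of $g$ differ by $\delta g+U^\top\delta\Phi$. Lemma 2 bounds the norm of this difference by $2\mathfrak M$. Taking $U=0$ proves the first claim. Comparing $U$ with $-U$ gives $\|U^\top\delta\Phi\|\le2\mathfrak M$, and maximizing over $U$ proves the second. ∎

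The Lyapunov equations prevent both $\delta g$ and $\delta\Phi$ from being small for all $\Delta$ when $\Phi$ is large. This leads to the following nonasymptotic bound.

**Theorem 2.** *For every system $S$, every stabilizing $K$, all $N,T\ge1$, $\beta>0$ and $0<\varepsilon\le1$,*
$$\mathfrak M(\varepsilon;S,K)\gtrsim\frac{\varepsilon\,\|\Phi\|}{\sqrt{d_x}\,\|Q\|\,m\,k^3}\,\min\Big\{\varepsilon,\frac1{\sqrt{\beta NT}}\Big\}.$$

Neither an unused input nor optimality of $K$ is required.

*Proof of Theorem 2.* We may assume $\mathfrak M<\infty$. For $\|\Delta\|\le r$, equation (3) gives
$$\delta g=K\,\delta\Gamma+(B+\Delta)^\top\delta\Phi+\Delta^\top\Phi.\tag{11}$$
By Lemma 5, a bound on $\delta\Gamma$ will give a bound on $\Delta^\top\Phi$.

*Step 1: two identities.* The Lyapunov equations imply
$$A^\top\Phi+K^\top g=(P-Q)\Gamma,\qquad \Phi L^\top=P(\Gamma-I).$$
Taking differences, we obtain
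$$Y\triangleq A^\top\delta\Phi+K^\top\delta g=(P'-Q)\,\delta\Gamma+\delta P\,\Gamma,\tag{12}$$
$$Z\triangleq\delta\Phi\,L'^\top+\Phi K^\top\Delta^\top=P'\,\delta\Gamma+\delta P\,(\Gamma-I).$$
In particular,
$$Z-Y=Q\,\delta\Gamma-\delta P.\tag{13}$$
Lemma 5 gives $\|Y\|\le m\eta$ and $\|\delta\Phi\,L'^\top\|\le mk\eta$.

*Step 2: the remaining term of $Z$.* We claim that
$$r\|\Phi K^\top\|\le16\|Q\|mk\eta.\tag{14}$$
Let the unit vector $b$ maximize $\|\Phi K^\top b\|$. Put $v=L\Gamma K^\top b$, so that $\Phi K^\top b=Pv$. We may assume $v\ne0$. Set $\hat v=v/\|v\|$ and choose $\Delta=r\hat vb^\top$. Then
$$\delta\Gamma=L'\,\delta\Gamma\,L'^\top+2r\|v\|\hat v\hat v^\top+\Delta K\Gamma K^\top\Delta^\top,$$
so $\delta\Gamma\succeq0$. Multiply (11) by $b^\top$ on the left and $K^\top b$ on the right. Dropping the nonnegative term $b^\top K\,\delta\Gamma K^\top b$ gives
$$0\le r\hat v^\top Pv\le2mk\eta.$$

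With $K$ fixed, the function $L\mapsto\operatorname{tr}[(Q+K^\top K)\Gamma(L)]$ has gradient $2\Phi(L)$. Applying Lemma 5 to $s\Delta$ for $s\in[0,1]$, we find
$$\|\delta\Gamma\|\le\operatorname{tr}[(Q+K^\top K)\delta\Gamma]=2r\int_0^1\hat v^\top\Phi(L+s\Delta K)K^\top b\,ds\le5mk\eta.$$
By (13), the matrix $M=\Phi K^\top\Delta^\top=rPv\hat v^\top$ is therefore within $7\|Q\|mk\eta$ of the symmetric matrix $-\delta P$. Since
$$rPv=(M-M^\top)\hat v+(r\hat v^\top Pv)\hat v,$$
inequality (14) follows.

*Step 3: a positive definite equation.* Now let $\|\Delta\|\le r$ be arbitrary. By (14), $\|Z\|\le17\|Q\|mk\eta$. Eliminating $\delta P$ between (12) and (13) gives
$$(P'-Q)\,\delta\Gamma\,\Gamma^{-1}+Q\,\delta\Gamma=Z-Y(I-\Gamma^{-1}).$$
Take the Frobenius inner product with the symmetric matrix $\delta\Gamma$. The first term contributes a nonnegative amount because $P'\succeq Q$. The second contributes at least $\|\delta\Gamma\|_F^2$. Hence
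$$\|\delta\Gamma\|_F\le\sqrt{d_x}\,(\|Z\|+\|Y\|)\le18\sqrt{d_x}\,\|Q\|mk\eta.$$
Substituting in (11) and maximizing over $\Delta$ gives $r\|\Phi\|\le20\sqrt{d_x}\,\|Q\|mk^2\eta$. The definitions of $r$ and $\eta$ complete the proof. ∎

## 3 Extremal Systems

### 3.1 Marginal Stability with Bounded Noise

**Constructing Easy Instances** Let one input drive a leaky double integrator and a leaky single integrator:
$$S_\gamma:\qquad A=\begin{bmatrix}1-\gamma&1&0\\0&1-\gamma&0\\0&0&1-2\gamma\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\\1\end{bmatrix},\qquad Q=I.$$
For small $\gamma>0$ this system is stable and controllable. At $\gamma=0$, the difference between the last two states is an uncontrollable random walk. Put
$$D=\operatorname{diag}(\gamma^{-2},\gamma^{-1},\gamma^{-1},1).$$
We show that $D$ bounds the sensitivity of the gradient to the four columns of $\Theta$. We then show that a slow input excites the four regressors by the same factors. Throughout, $\gamma$ is sufficiently small and $\alpha=(3-\sqrt5)/2<1/2$.

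**Lemma 6.** *The optimal controller $K_\star=(k_1,k_2,k_3)$ of $S_\gamma$ satisfies $k_1\to-\alpha$, $k_2\to-2(1-\alpha)$ and $k_3=O(\gamma)$ as $\gamma\to0$. One closed-loop eigenvalue is $1-2\gamma+O(\gamma^3)$, and the other two tend to $\alpha$.*

*Proof of Lemma 6.* Put $\xi=2-z-1/z$, $q_1=\gamma^2+(1-\gamma)\xi$ and $q_2=4\gamma^2+(1-2\gamma)\xi$. Identity (6) becomes
$$\Psi\chi_L(z)\chi_L(1/z)=q_2(1+q_1+q_1^2)+q_1^2.$$
At $\gamma=0$ the right side is $\xi(1+\xi)^2$. Two of its roots therefore tend to $\xi=-1$, and these give eigenvalues tending to $\alpha$.

The zero of $q_2$ corresponds to $z=1-2\gamma$. There the right side is $O(\gamma^4)$ and its derivative in $\xi$ tends to one. So the third root is within $O(\gamma^4)$ of this zero. Since $\xi=-(1-z)^2/z$, the third eigenvalue is $1-2\gamma+O(\gamma^3)$.

With $\sigma=z-1+\gamma$, we also have
$$\chi_L(z)=(\sigma+\gamma)(\sigma^2-k_2\sigma-k_1)-k_3\sigma^2.$$
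Evaluating at $z=1-2\gamma$ gives $k_3=-\chi_L(1-2\gamma)/\gamma^2=O(\gamma)$. The limits of $k_1$ and $k_2$ follow from $\chi_L\to(z-1)(z-\alpha)^2$ and $(1-\alpha)^2=\alpha$. ∎

**Lemma 7.** *Let $K=K_\star(S_\gamma)$, and let $\Theta$ be the parameter of $S_\gamma$. There are universal constants $c_1,C_1>0$ such that $K$ stabilizes $\Theta+VD^{-1}$ whenever $\|V\|_F\le c_1$, and $V\mapsto g(\Theta+VD^{-1})$ is $C_1$-Lipschitz on that ball. At $V=0$,*
$$J_\star\asymp\|P\|\asymp\|\Gamma\|\asymp\gamma^{-1},\qquad\|\Phi\|\asymp\gamma^{-2}.$$

*Proof of Lemma 7.* Allow complex $V$ with $\|V\|_F\le2c_1$, keeping transposes unconjugated. Then $g$ is holomorphic wherever the closed loop is stable. By Cauchy's estimate, it suffices to prove stability and $g=O(1)$ on this larger ball. Write $\Theta'=[A'\ \ B']=\Theta+VD^{-1}$. In this proof, $L$, $E$ and $H$ refer to $\Theta'$. The implied constants do not depend on $c_1$ once it is small.

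*Step 1: the slow mode.* By Lemma 6, $L$ is within $O(c_1)+o(1)$ of a fixed matrix with eigenvalues $1,\alpha,\alpha$. The right and left eigenvectors of that matrix for the eigenvalue $1$ are $e_3$ and $e_3-e_2$. Integrating the resolvent over $|z|=1/2$ gives
$$L^t=\mu^ty\ell^\top+O(2^{-t}).\tag{15}$$
Here $\mu$ is the eigenvalue near one. Its eigenvectors $y$ and $\ell$ are bounded and normalized by $y_3=\ell^\top y=1$.

Since $k_3=O(\gamma)$, we have $(I-L)e_3=O(\gamma)$. With $\Pi=I-y\ell^\top$, it follows that $\Pi e_3=\sum_tL^t\Pi(I-L)e_3=O(\gamma)$. Therefore
$$\ell_3=1+O(\gamma),\qquad \hat y\triangleq(y,Ky)=(0,0,1,0)+O(\gamma).$$
In particular, $D^{-1}\hat y=O(\gamma)$. Subtracting the second row of $\Theta'\hat y=\mu y$ from the third gives
$$(\mu-1+2\gamma)(1-y_2)=-\gamma y_2+O(c_1\gamma).$$
For small $c_1$, we conclude that $|\mu-1+2\gamma|\le\gamma$. Thus $|\mu|\le1-\gamma$ and $L$ is stable.

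*Step 2: the input barely reaches the slow mode.* The left eigenvector satisfies
$$\ell^\top(A'-\mu I)=-(\ell^\top B')K.$$
For $v=e_1+(\mu-1+\gamma)e_2$, we have $(A'-\mu I)v=O(\gamma^2)$ and $Kv\to-\alpha$. Hence $\ell^\top B'=O(\gamma^2)$. Since $(A'-\mu I)e_2=e_1+O(\gamma)$, we also get $\ell_1=O(\gamma)$. Now (15) gives $\sum_t\|H_t\|=O(1)$, and (4) gives $E=O(1)$.

*Step 3: $Ey=O(\gamma)$.* Put $h=H(\mu)\in\mathbb C^4$, which is bounded, and let $h_x$ consist of its first three entries. By (4),
$$Ey=h^\top\hat y=h_3+O(\gamma).$$
The definition of $H$ gives $\Theta'h=h_x/\mu$. The second and first rows of this equation imply
$$|h_4|\le O(\gamma)+2c_1|h_4|,\qquad |h_2|\le O(\gamma)+2c_1|h_4|.$$
So $h_2=O(\gamma)$. Furthermore,
$$\ell^\top h_x=\frac{\mu\,\ell^\top B'}{1-\mu^2}=O(\gamma).$$
Together with $\ell_1=O(\gamma)$ and $\ell_3=1+O(\gamma)$, this gives $h_3=O(\gamma)$.

*Step 4: conclusion.* By (15), $\|EL^t\|\lesssim\gamma(1-\gamma)^t+2^{-t}$ and $\|L^t\|\lesssim1$. Hence $g=\sum_tEL^t(L^t)^\top=O(1)$.

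At $V=0$, equation (15) also gives
$$P=\frac{\|\hat y\|^2\,\ell\ell^\top}{1-\mu^2}+O(1),\qquad\Gamma=\frac{\|\ell\|^2\,yy^\top}{1-\mu^2}+O(1).$$
Since $\ell^\top Ly=\mu$, the stated orders follow. ∎

For the experiment, let $\tau=\lceil1/\gamma\rceil$. Hold the input constant on consecutive blocks of $\tau$ steps, with independent $N(0,\beta)$ values. This satisfies (1) for every system.

**Lemma 8.** *There is a universal $c_2>0$ such that this experiment has $\Lambda\gtrsim\beta D^2$ in the semidefinite order whenever $T\ge12/\gamma$ and the true system is within $c_2\gamma^2$ of $S_\gamma$.*

*Proof of Lemma 8.* In the coordinates $\tilde x=\operatorname{diag}(\gamma^2,\gamma,\gamma)x$, the system matrices are $I+\gamma(F+O(c_2))$ and $\gamma(B+O(c_2))$, where
$$F=\begin{bmatrix}-1&1&0\\0&-1&0\\0&0&-2\end{bmatrix}.$$
The system sampled once per block is therefore within $O(c_2+\gamma)$ of the pair $(e^F,\int_0^1e^{sF}B\,ds)$. This pair is controllable, because the only left eigendirections of $e^F$ are $e_2$ and $e_3$, and neither annihilates the input vector.

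For small $c_2$, the inputs of the preceding three blocks thus give $\tilde x_{j\tau}$ a covariance $\gtrsim\beta I$ for every $j\ge3$. The input $u_{j\tau}$ is independent of this state. Within the block, $(\tilde x_t,u_t)$ is the image of $(\tilde x_{j\tau},u_{j\tau})$ under a block triangular matrix with bounded inverse, plus independent noise. Hence $\mathbf E\phi_t\phi_t^\top\gtrsim\beta D^2$ for all $t\ge3\tau$, which covers at least half of the experiment. ∎

**Theorem 3.** *There are universal constants $c,C>0$ with the following property. For $0<\gamma\le c$, the optimal closed loop of $S_\gamma$ has spectral radius $1-2\gamma+O(\gamma^3)$, cost $J_\star\asymp\gamma^{-1}$ and $\|\Phi\|\asymp\gamma^{-2}$. Nevertheless, for all $\beta>0$, $N\ge C$, $T\ge12/\gamma$ and $\varepsilon\le c\gamma^2$,*
$$\mathfrak M(\varepsilon;S_\gamma)\le\frac C{\sqrt{\beta NT}}.$$
*In particular, $\nu(S_\gamma)\le C$.*

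*Proof of Theorem 3.* The first assertions are contained in Lemmas 6 and 7. For small $c$, every system in the ball satisfies the hypothesis of Lemma 8 and has the form $\Theta+VD^{-1}$ with $\|V\|_F\le c_1$.

Run the block experiment. Let $\widehat V$ be the Frobenius projection of $(\widehat\Theta-\Theta)D$ onto the ball of radius $c_1$. Projection does not increase the distance to $V$, so Lemmas 3 and 8 give $\mathbf E\|\widehat V-V\|_F\lesssim(\beta NT)^{-1/2}$. By Lemma 7, the estimate $2g(\Theta+\widehat VD^{-1})$ has the claimed error. ∎

### 3.2 Consequences of Theorem 3

**Theorem 2 Is Sharp in the Radius** The norms of $A$, $B$ and $K_\star$ stay bounded along $S_\gamma$. Take $\varepsilon=c\gamma^2$ and $N,T$ large. Theorems 2 and 3 then match:
$$\mathfrak M(\varepsilon;S_\gamma)\asymp\frac{\varepsilon\|\Phi\|}{\sqrt{\beta NT}}.$$
So the leading factor $\varepsilon$ in Theorem 2 cannot be replaced by any $f(\varepsilon)$ for which $f(\varepsilon)/\varepsilon$ is unbounded as $\varepsilon\to0$. This holds already for three states, one input and $K=K_\star$.

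**On-Policy Data and Unused Inputs** Suppose the experiments must apply $K_\star x_t$ plus a probing signal of average power at most $\beta$. The divergence in (2) is then at most $\|\Delta\|^2\beta NT/2$. For large $NT$, every estimator on $S_\gamma$ therefore has worst-case error $\gtrsim\gamma^{-2}/\sqrt{\beta NT}$ over the ball.

Appending a zero column to $B$ has the same effect for all experiments. Perturbing that column leaves $L$ fixed, so (7) gives $\nu\ge\|\Phi\|/2\asymp\gamma^{-2}$. The unused input assumed in [1, Corollary 1] can thus change the noise level by a factor of order $J_\star^2$.

### 3.3 The Worst Case at a Given Cost

The noise level can also be much larger than $\|\Phi\|$. For $n\ge2$, let $A_c\in\mathbb R^{n\times n}$ have entries $2$ on the superdiagonal and zeros elsewhere. This is the nilpotent version of the chain used in [1, 11]. We choose an input vector with small steady-state gain and append one slow state:
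$$S^{(n)}:\qquad A=\begin{bmatrix}A_c&0\\0&1-4^{-n}\end{bmatrix},\qquad B=\begin{bmatrix}(I-A_c)e_n\\0\end{bmatrix},\qquad Q=I.$$
This system is stable, with $\|A\|=2$ and $\|B\|=\sqrt5$.

**Theorem 4.** *Every stabilizable system satisfies, at $K_\star$,*
$$\nu(S)\lesssim d^2\sqrt{1+\beta}\;\|\Psi\|^{1/2}\|P\|\|\Gamma\|\le d^2\sqrt{1+\beta}\,(1+\|B\|)\,J_\star^{5/2}.$$
*Conversely, $S^{(n)}$ has $J_\star\asymp4^n$ and $\nu(S^{(n)})\gtrsim32^n\asymp J_\star^{5/2}$ for every $\beta>0$.*

For fixed $\beta$, the two bounds on $S^{(n)}$ differ by a factor of order $\log^2J_\star$.

*Proof of Theorem 4.* Fix $K=K_\star$, and let a dot now denote differentiation in an arbitrary direction $\dot\Theta$. Then $\dot g=\dot E\Gamma$ and $\dot L=\dot A+\dot BK$. Differentiating the Lyapunov equation for $P$, as in [6], gives
$$\dot E=\sum_{t\ge0}(\dot\Theta H_t)^\top PL^{t+1}+\sum_{t\ge0}(L^tB)^\top P\dot LL^t.\tag{16}$$

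*Upper bound.* We bound $b^\top\dot Ex$ for unit vectors $b$ and $x$. The first sum contributes
$$\sum_{i=1}^{d_x}e_i^\top Pf_i(L)Lx,\qquad f_i(z)=e_i^\top\dot\Theta H(z)b.$$
By (5), $|f_i|\le\|e_i^\top\dot\Theta\|\|\Psi\|^{1/2}$ on the unit circle. Von Neumann's inequality [18] states that $\|f(M)\|\le\sup_{|z|=1}|f(z)|$ if $\|M\|\le1$ and $f$ is holomorphic near the closed unit disc. Apply it to $M=P^{1/2}LP^{-1/2}$. The first contribution is then at most $\sqrt{d_x}\,\|\Psi\|^{1/2}\|P\|\|\dot\Theta\|_F$.

The second contribution obeys the same bound by Cauchy–Schwarz, since
$$\sum_t\|PL^tBb\|^2\le\|\Psi\|\operatorname{tr}P,\qquad\sum_t\|\dot LL^tx\|^2\le\|\dot\Theta\|^2\|P\|.$$
The first of these inequalities follows from (5), and the second from $Q\succeq I$. Thus
$$\|\dot g\|\le2\sqrt{d_x}\,\|\Psi\|^{1/2}\|P\|\|\Gamma\|\,\|\dot\Theta\|_F.$$

Use i.i.d. $N(0,\beta I/d_u)$ inputs. For $T\ge2$, every system then has $\Lambda\succeq\min(1/2,\beta/d_u)I$. Project $\widehat\Theta$ onto the $\varepsilon$-ball in Frobenius norm and report the gradient of the projected model. As $\varepsilon\to0$, the Lipschitz constant of $g$ on the ball tends to the norm of its derivative at $S$. Lemma 3 gives the first bound of the theorem. The second follows from $\|P\|,\|\Gamma\|\le J_\star$ and $\|\Psi\|\le(1+\|B\|)^2J_\star$.

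*Lower bound.* Put $\mu=1-4^{-n}$ and $p=(1-\mu^2)^{-1}\asymp4^n$. The last state is decoupled, so $Ke_{n+1}=0$ and $Pe_{n+1}=\Gamma e_{n+1}=p\,e_{n+1}$. Comparison with the zero controller gives
$$p\le J_\star\le p+\sum_{t<n}(n-t)4^t\lesssim4^n.$$

On the unit circle, direct calculation gives
$$\|(zI-A)^{-1}B\|^2=1+q|1-z|^2,\qquad q=\sum_{j=1}^{n-1}4^j\asymp4^n.$$
By (6) and uniqueness of the stable spectral factor, $\chi_L(z)=z^{n-1}(z-a)(z-\mu)$, where $a\in(0,1)$ solves $(1-a)^2/a=2/q$. In particular, $1-a\lesssim2^{-n}$. By Lemma 1, the last entry of $H(\mu)$ is $(1-a\mu)^{-1}\gtrsim2^n$.

Take $\dot A=0$ and $\dot B=e_{n+1}$. The second sum in (16) annihilates $e_{n+1}$, so
$$\dot g\,e_{n+1}=\frac{\mu p^2}{1-a\mu}\gtrsim32^n.$$
Inequality (7) completes the proof. ∎

## 4 Discussion

Under an input energy budget, the two ways of losing stabilizability have different statistical effects. Losing control of a strictly unstable mode always makes the noise level diverge. Losing control of a marginal mode need not, because a suitable experiment can excite the system as strongly as the gradient depends on it. The matrix $\Phi$ of [1] still gives a lower bound for every system, with a loss of one factor of the radius, and that loss is sharp.

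The experiment in Theorem 3 drives the first state to an amplitude of order at least $\sqrt\beta\,\gamma^{-2}$. The budget (1) permits this, but an application may not, so state constraints matter when judging the difficulty of learning. Theorems 1 and 4 are asymptotic in the amount of data, and we have not optimized the dependence on $\|K\|$ in Theorem 2. We leave open a classification of the marginal families with bounded noise, as well as the corresponding questions under partial observation.

## A Auxiliary Lemmas

**Proofs for the Preliminary Results**

*Proof of Lemma 1.* The term $t=0$ in (4) is $K$, and the remaining terms sum to $B^\top PL$. In the same way, $\sum_tH_t^\top WH_{t+j}$ equals $\Psi$ for $j=0$ and $EL^{j-1}B$ for $j\ge1$. When $E=0$, this proves the first part of (5).

When $E=0$ we also have, for all $x$ and $v$,
$$(Lx+Bv)^\top P(Lx+Bv)+x^\top Qx+\|Kx+v\|^2=x^\top Px+v^\top\Psi v.$$
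Thus $P^{1/2}[LP^{-1/2}\ \ B\Psi^{-1/2}]$ is a contraction. Equivalently, $LP^{-1}L^\top+B\Psi^{-1}B^\top\preceq P^{-1}$. Iterating proves the second part of (5).

For one input, put $G(z)=(zI-A)^{-1}B$. Then
$$H(1/z)=\begin{bmatrix}G(z)\\1\end{bmatrix}(1-KG(z))^{-1},\qquad\chi_L=\chi_A\,(1-KG).$$
The last two assertions follow. ∎

*Proof of Lemma 2.* By the chain rule, the KL divergence between the two laws of the data is $\frac12\sum_{n,t}\mathbf E\|\Delta u_{t,n}\|^2\le\frac12$. By Pinsker's inequality, their total variation distance is at most $\frac12$. The two gradients differ by $2\delta g$, where $\delta g$ is the difference in the statement. Le Cam's two point method [19] shows that any estimator has risk at least
$$\tfrac12\|2\delta g\|\,(1-\tfrac12)=\tfrac12\|\delta g\|$$
under one of the two systems. For (7), use the perturbation $(\beta NT)^{-1/2}\Delta$ and let $NT\to\infty$. ∎

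*Proof of Lemma 3.* Put $\tilde\phi=\Lambda^{-1/2}\phi$ and
$$Y_n=\frac1T\sum_t\tilde\phi_{t,n}\tilde\phi_{t,n}^\top,\qquad\bar Y=\frac1N\sum_nY_n,\qquad M=\frac1{NT}\sum_{n,t}w_{t,n}\tilde\phi_{t,n}^\top.$$
Then $(\widehat\Theta-\Theta)\Lambda^{1/2}=M\bar Y^{-1}$. The summands of $M$ are martingale differences, so $\mathbf E\|M\|_F^2=d_xd/(NT)$. By Cauchy–Schwarz, it suffices to show $\mathbf E\|\bar Y^{-1}\|^2\le9$.

For a unit vector $v$, the variable $v^\top Y_nv$ is a nonnegative Gaussian quadratic form with mean one. Its Laplace transform is therefore at most $(1+2\theta)^{-1/2}$, and
$$\mathbf E e^{-\theta v^\top\bar Yv}\le(1+2\theta/N)^{-N/2}\qquad(\theta\ge0).$$
The right side decreases in $N$. Integrating against $\theta^{8d-1}$ bounds $\mathbf E(v^\top\bar Yv)^{-8d}$ by a function of $d$ when $N\ge16d+2$.

The quantity $(\det\bar Y)^{-1/2}$ is the average of $(v^\top\bar Yv)^{-d/2}$ over the unit sphere. Jensen's inequality thus bounds $\mathbf E(\det\bar Y)^{-8}$ by a function of $d$. In particular, $\bar Y$ is almost surely invertible. Also, $\operatorname{tr}\bar Y$ is a nonnegative Gaussian quadratic form with mean $d$, so each of its moments is bounded in terms of $d$. Since $\|\bar Y^{-1}\|\le(\operatorname{tr}\bar Y)^{d-1}/\det\bar Y$, we obtain $\mathbf E\|\bar Y^{-1}\|^4\le C_d$.

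Finally, $\mathbf E\|\bar Y-I\|_F^2\le\mathbf E(\operatorname{tr}Y_1)^2/N\le3d^2/N$. Hence $\mathbf P(\|\bar Y^{-1}\|>2)\le12d^2/N$, and
$$\mathbf E\|\bar Y^{-1}\|^2\le4+\sqrt{12d^2C_d/N}\le9$$
for all $N\ge N_0(d)$. ∎
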